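# Qualitative Decision Models without Transitivity: Tight Bounds on the Odds Forced by Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier and Perny showed that purely qualitative preferences over acts are ruled by an oligarchy of states when strict preference is transitive. This paper determines what remains of their theorem when one only excludes cycles made of strict preferences and dominance steps. We keep their Qualitative Independence axiom, reflexivity and the comparability of constant acts. There are $n$ states and a chain of $m\ge3$ consequences. We prove that, for some probability, the states favouring any strict preference are more than $\rho$ times as probable as the states opposing it. The best $\rho$ that can be guaranteed is, up to absolute constants, $n^{-1/(m-1)}$ for $m\le\ln n$ and $m/\ln(en/m)$ for $\ln n<m<n$. It is unbounded for $m\ge n$, and also under the original axioms, where the oligarchy theorem is recovered. For these models, $\log_2n+O(\ln\ln n)$ consequences are necessary and sufficient to force the strict likelihood relation to agree with a probability.

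## 1 INTRODUCTION

A decision model is purely qualitative when the comparison of two acts depends only on which act is better in each state. Such a model needs no common scale for uncertainty and utility. Fargier and Perny (1999) expressed this requirement by an axiom, Qualitative Independence (QI). Their main theorem, a counterpart of the oligarchy theorem of Gibbard (2014), adds the transitivity of strict preference and mild Savage-type axioms. It produces a unique *predominant event*: a decisive event each of whose states has a veto. Still assuming transitivity, Dubois et al. (2002, 2003) related the resulting likelihood relations to possibility theory and nonmonotonic inference. Bouyssou and Pirlot (2008) placed these rules in a general model that tolerates intransitivity.

To choose from a finite set of acts, the absence of cycles is enough. The effect of this weaker requirement has mostly been studied in social choice. Veto theorems hold when alternatives are numerous enough to match or exceed the voters (Blau and Deb (1977); Blair and Pollak (1982)). With fewer alternatives, acyclicity has been characterized by forbidden configurations of coalitions (Nakamura (1979); Ferejohn and Fishburn (1979); Banks (1995)). Freixas and Kurz (2017) relate such conditions to voting weights for simple games. The work closest to our setting is that of Crès (2001). He shows that, when voters use at most $m$ grades, the rate $1-1/m$ is the threshold at which a supermajority rule excludes cycles of all lengths.

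The aim of this paper is a structure theorem for *every* qualitative rule free of cycles of preference and dominance, for all $n$ and all $m\ge3$. We show that each such rule is contained in a weighted quota rule, and we find the best guaranteed odds up to an absolute constant (Theorem 1). A veto is the limiting case of unbounded odds, and the theorem of Fargier and Perny is recovered from that case (Corollary 1). The range $m\ge n$ is essentially the Blau–Deb theorem. Our contribution is the range $m<n$, where there may be no vetoer. When $\ln m=o(\ln n)$ we also obtain the leading constant on a logarithmic scale (Theorem 2).

The proofs turn a fractional mixture of strict preferences into an infinite sequence of them. A related rounding problem arises in perpetual scheduling, where Mendoza-Cadena et al. (2026) establish a tight logarithmic loss. In their problem, counters grow with time at fixed rates. Here each move raises some counters, resets others and leaves the rest unchanged, so the states have no common clock.

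Section 2 gives two examples. Section 3 introduces the axioms and translates them into a property of words. Section 4 proves the bounds and their optimality, and Section 5 discusses their scope.

## 2 TWO MOTIVATING EXAMPLES

Let $S$ be a set of $n$ states and $X$ a finite set of consequences. Acts are elements of $X^S$. The preference over acts is $\succsim$, with strict part $\succ$ and symmetric part $\sim$. Its restriction to constant acts defines a relation $\succsim_P$ on $X$. The *type* of a pair of acts $(f,g)$ is the pair of disjoint events
$$A=\{s: f(s)\succ_P g(s)\},\qquad B=\{s:g(s)\succ_P f(s)\}.$$
In this section $X=\{1,\dots,m\}$, larger numbers being better.

**Example 1** *Fix a probability $p$, and let $f\succ g$ iff the type of $(f,g)$ satisfies $p(A)>(m-1)p(B)$. Then $f\succ g$ implies*
$$\sum_s p(s)(f(s)-g(s))\ge p(A)-(m-1)p(B)>0,$$
*so there is no cycle. If $p$ is uniform and $n>m$, any state can be overruled by the others.*

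This is a weighted form of the rule of Crès (2001). The same kind of inequality is used in the multicriteria method of Vansnick (1986). Fargier and Perny announce in their conclusion that acyclicity still gives some state a veto. The example shows that this statement needs the condition $m\ge n$.

One might expect every acyclic rule to respect at least a weighted simple majority. This is false.

**Example 2** *Let $m=3$ and let $S$ consist of the 15 nonzero vectors of $\mathbb F_2^4$. Let $f\succ g$ if $f\ge g$ and $f\ne g$, or if $f$ is better than $g$ at all the nonzero points of some linear hyperplane.*

*Any three hyperplanes share a state, and a consequence cannot decrease three times in succession. Hence there is no cycle. Every hyperplane is judged more likely than its complement. But each state lies in only 7 of the 15 hyperplanes, so no probability agrees with these judgements.*

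The underlying set system is a standard example for set covering. We shall measure how far an acyclic rule can depart from Example 1.

## 3 AN ACYCLIC VERSION OF THE QUALITATIVE FRAMEWORK

### 3.1 THE AXIOMS

**Axiom A0.** $\succsim$ is reflexive and $\succsim_P$ is complete.

**Axiom A5($m$).** $X$ contains a chain $Y=\{1,\dots,m\}$, with $i\succ_Pj$ whenever $i>j$.

**Axiom QI.** If $(f,g)$ and $(f',g')$ have the same type, then $f\succsim g\iff f'\succsim g'$.

Under A0, this form of QI is equivalent to the original one. A *qualitative model* is a relation satisfying A0, QI and A5($m$) for some $m\ge3$. Its strict part is described by
$$W=\{\text{types of pairs }(f,g)\text{ with }f\succ g\}.$$
Indeed, $f\succ g$ iff the type of $(f,g)$ is in $W$. Reflexivity gives $(\emptyset,\emptyset)\notin W$. An event $A$ is strictly more likely than $B$, written $A\succ_LB$, if a bet on $A$ is strictly preferred to the same bet on $B$. This means that $(A\setminus B,B\setminus A)\in W$.

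We replace transitivity by the following axiom, where $\ge$ is statewise dominance on $Y^S$.

**Axiom AC.** There are no acts $f_i,g_i\in Y^S$, $1\le i\le r$, with $r\geq1$ and
$$f_1\succ g_1\ge f_2\succ g_2\ge\dots\ge f_r\succ g_r\ge f_1.$$

**Definition 1** A qualitative model is *$m$-acyclic* if it satisfies AC on a chain $Y$ of $m\ge3$ consequences.

For comparison, we recall the framework of Fargier and Perny. Write $fCh$ for the act equal to $f$ on $C$ and to $h$ elsewhere. An event $C$ is *null* if $fCh\sim gCh$ for all $f,g,h$. Subsets of null events are null.

**Axiom S3.** For non-null $C$ and $x,y\in X$: $x\succsim_Py$ iff $xCh\succsim yCh$ for all $h$.

The *original axioms* are A0, A5(3), QI, S3 and the transitivity of $\succ$.

### 3.2 THE DEPTH OF A MODEL

A *family* is a finite indexed collection of pairs of disjoint events. A *word* is a sequence $(A_1,B_1),(A_2,B_2),\dots$ of pairs from the family. Attach to each state a counter with $c_0(s)=0$. At step $t$ it increases by one if $s\in A_t$, is reset to zero if $s\in B_t$, and is otherwise unchanged.

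**Definition 2** A word is *$m$-admissible* if $c_t(s)\le m-1$ for all $s,t$. A family is *$m$-terminating* if it has no infinite $m$-admissible word. The *depth* of a qualitative model is the supremum of the $m$ for which $W$ is $m$-terminating.

An $m$-terminating family is also $m'$-terminating for every $m'\le m$.

**Proposition 1** *Consider a qualitative model satisfying A5($m$), $m\ge3$.*

*i) If AC holds, the depth is at least $m$.*

*ii) If S3 holds, $\succ$ has no cycle and no state is null, then AC holds.*

*iii) If S3 holds and $\succ$ has no cycle, the depth is at least $\lfloor m/2\rfloor$.*

*iv) Under the original axioms, AC holds and the depth is infinite. Moreover $W$ is monotone: if $(A,B)\in W$, $A'\supseteq A$, $B'\subseteq B$ and $A'\cap B'=\emptyset$, then $(A',B')\in W$.*

**Proof.** i) Given an infinite $m$-admissible word over $W$, put $f_t=m-c_t\in Y^S$. Let $g_t$ equal $1$ on $B_t$ and $f_{t-1}$ elsewhere. The pair $(g_t,f_t)$ has type $(A_t,B_t)$, so $f_{t-1}\ge g_t\succ f_t$. Some $f_t$ repeats, contradicting AC.

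For the other items, note that S3 and QI give $(C,\emptyset)\in W$ for every non-null $C$. Also, if $(A,B)\in W$, then every $C\supseteq A\cup B$ is non-null.

ii) Every nonempty event is non-null. Thus $g\ge f$ implies $g=f$ or $g\succ f$, and a violation of AC would give a cycle of $\succ$.

iii) Given an infinite $\lfloor m/2\rfloor$-admissible word, put $f_t=m-2c_t\ge2$. Let $g_t$ equal $f_{t-1}-1$ on $A_t$, $1$ on $B_t$, and $f_{t-1}$ elsewhere. The pairs $(f_{t-1},g_t)$ and $(g_t,f_t)$ have types $(A_t\cup B_t,\emptyset)$ and $(A_t,B_t)$. Hence $f_{t-1}\succ g_t\succ f_t$ for all $t$, which produces a cycle.

iv) To prove monotonicity, let $C=A'\cup B$ and define three acts as follows.

| | $A$ | $A'\setminus(A\cup B)$ | $A'\cap B$ | $B'$ | $B\setminus(A'\cup B')$ | $S\setminus C$ |
|---|---|---|---|---|---|---|
| $f$ | 3 | 2 | 3 | 2 | 2 | 1 |
| $g$ | 2 | 1 | 1 | 1 | 1 | 1 |
| $h$ | 1 | 1 | 2 | 3 | 2 | 1 |

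The types of $(f,g)$, $(g,h)$ and $(f,h)$ are $(C,\emptyset)$, $(A,B)$ and $(A',B')$. Transitivity gives $(A',B')\in W$.

Now take any $k\ge3$, and use $W$ to define a strict preference on $\{1,\dots,k\}^S$. Any three acts can be relabelled, state by state, into $\{1,2,3\}$ without changing their types. So this relation is transitive. It is irreflexive, and by monotonicity $f\succ g\ge h$ implies $f\succ h$. It therefore satisfies AC, and the argument for i) shows that $W$ is $k$-terminating. ∎

Conversely, every terminating family occurs in a well-behaved model.

**Proposition 2** *Let $F$ be an $m$-terminating family on $S$, with $m\ge3$. There is a complete $m$-acyclic model on $\{1,\dots,m\}^S$ that satisfies S3, has no null state, and has all the pairs of $F$ in $W$.*

**Proof.** Let $f\succ g$ if $f\ge g$ and $f\ne g$, or if some $(A,B)\in F$ satisfies
$$A\subseteq\{s:f(s)>g(s)\},\qquad \{s:g(s)>f(s)\}\subseteq B.$$
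A cycle must contain a step of the second kind. Traverse it forever and record the pairs of $F$ that are used. The consequence at $s$ drops whenever $s\in A$, and it can rise only when $s\in B$. The recorded word is therefore $m$-admissible, a contradiction.

So $\succ$ has no cycle. Define $f\succsim g$ iff not $g\succ f$. This relation is complete, has strict part $\succ$, and orders constants in the usual way. QI, S3 and the absence of null states follow from the definition. AC follows from Proposition 1 ii). ∎

## 4 THE ACYCLICITY OF STRICT PREFERENCE

Throughout this section $m\ge3$. For $n>m$ we write $\ell=\ln(en/m)$, so that $\ell>1$.

### 4.1 VETOERS AND SUPPORTING PROBABILITIES

A state is a *vetoer* if it belongs to $B$ for no $(A,B)\in W$. An event $O$ is *decisive* if every disjoint pair $(A,B)$ with $A\supseteq O$ is in $W$. It is *predominant* if it is decisive and consists of vetoers. The next notion is a graded form of the veto.

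**Definition 3** A probability $p$ on $S$ *supports* a model *at odds* $\rho>0$ if
$$p(A)>\rho\,p(B)\quad\text{for all }(A,B)\in W.$$

A state drawn from $p$ then opposes any given strict preference with probability below $1/(1+\rho)$, even conditionally on its distinguishing the two acts. Since there are finitely many strict inequalities, $p$ can be taken positive on all states.

Given a family $(A_j,B_j)$ and rates $\mu_j\ge0$, put
$$a_s=\sum_{j:\,s\in A_j}\mu_j,\qquad b_s=\sum_{j:\,s\in B_j}\mu_j.$$

**Definition 4** A family is *$\rho$-balanced* if there are rates, not all zero, with $a_s\le\rho b_s$ for every $s$.

**Lemma 1** *A model is supported at odds $\rho$ iff $W$ is not $\rho$-balanced.*

**Proof.** Ville's theorem of the alternative says that, for a real matrix $M$, exactly one of the following holds: $Mp>0$ for some $p\ge0$, or $\mu^{\mathsf T}M\le0$ for some nonzero $\mu\ge0$. Apply it to the matrix with rows $\mathbf 1_A-\rho\mathbf 1_B$, $(A,B)\in W$. ∎

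This use of duality is classical in comparative probability (Kraft et al. (1959); Scott (1964)). The difficulty is to pass from balanced rates to an admissible word.

In doing so we may normalize the family. If a pair has $A_j=\emptyset$, repeating it gives an infinite admissible word. Otherwise some $a_s$, and hence some $b_s$, is positive. Delete the pairs with $\mu_j=0$ or $B_j=\emptyset$. Then delete the states with $b_s=0$, which occur in no remaining pair. In Section 4.2 we can therefore assume that there are $K\ge1$ pairs and at most $n$ states, with
$$\mu_j>0,\qquad B_j\ne\emptyset,\qquad b_s>0,\qquad a_s\le\rho b_s.$$

### 4.2 FROM BALANCED RATES TO ADMISSIBLE WORDS

**Lemma 2** *If $n\le m$, a $\rho$-balanced family on $n$ states is not $m$-terminating, whatever $\rho$ may be.*

**Proof.** For each state choose a pair that resets it, and repeat this list periodically. At most $n-1$ consecutive letters fail to reset a given state. ∎

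For $n>m$ we select a subword of a periodic word. Call the positive integers *sites*, and label them periodically by $1,\dots,K$. A *round* consists of $K$ consecutive sites. Any set $R$ of sites spells a word.

Given positive rates $\nu_j$ and a small $\delta>0$, give a site $v$ with label $j$ the mass $\lambda_v=\delta\nu_j\le1$. Write $\lambda(Z)$ for the total mass of a set $Z$. A *pattern* is a pair $E=(U,Z)$ of disjoint finite sets of sites, not both empty. The set $R$ *realizes* $E$ if $U\subseteq R$ and $Z\cap R=\emptyset$.

We use the lopsided local lemma (Erdős and Spencer (1991)) in its standard asymmetric form. Consider finitely many events $E_i$ and a graph on them. Suppose that conditioning on the non-occurrence of any set of non-neighbours of $E_i$ does not increase the probability of $E_i$. If there are $x_i\in[0,1)$ with
$$\Pr(E_i)\le x_i\prod_{j\text{ adjacent to }i}(1-x_j)\quad\text{for all }i,$$
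then with positive probability no $E_i$ occurs. The conflict graph used below is also standard (see Moser and Tardos (2010)).

**Lemma 3** *Let $0<\varepsilon\le1/2$, and give each pattern $E=(U,Z)$ of a countable indexed collection the weight*
$$w(E)=e^{-(1-\varepsilon)\lambda(Z)}\prod_{v\in U}e^{\varepsilon}\lambda_v.$$
*Suppose that, for every site $v$,*
$$\sum_{E:\,v\in Z}w(E)\le\frac\varepsilon4,\qquad\sum_{E:\,v\in U}w(E)\le\frac{\varepsilon\lambda_v}2.\tag{1}$$
*Then some infinite set of sites realizes none of the patterns.*

**Proof.** Cut the sites into finite intervals $I$ with $e^{-(1-\varepsilon)\lambda(I)}\le\varepsilon/4$, and add the patterns $(\emptyset,I)$. The first sum in (1) is now at most $\varepsilon/2$, and every weight is at most $1/4$.

Put each site $v$ in $R$ independently with probability $1-e^{-\lambda_v}$. Say that $(U,Z)$ and $(U',Z')$ conflict if $U\cap Z'$ or $Z\cap U'$ is nonempty. Conditioning on $E$ amounts to inserting $U$ into $R$ and removing $Z$. This cannot destroy the realization of a pattern that does not conflict with $E$. Hence $E$ is nonnegatively correlated with any union of such patterns, as the local lemma requires.

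The patterns conflicting with $E=(U,Z)$ have total weight at most $\varepsilon(|U|+\lambda(Z))/2$. Since $1-x\ge e^{-2x}$ on $[0,1/4]$,
$$w(E)\prod_{E'\text{ conflicts with }E}(1-w(E'))\ \ge\ e^{-\lambda(Z)}\prod_{v\in U}\lambda_v\ \ge\ \Pr(E).$$
So every finite subcollection can be avoided. By compactness of $\{0,1\}^{\mathbb N}$, some $R$ avoids all the patterns. It meets every interval $I$ and is therefore infinite. ∎

For a given state $s$, call a site with label $j$ *positive* if $s\in A_j$, *negative* if $s\in B_j$, and *active* in either case. The word spelled by $R$ is $m$-admissible unless, for some $s$, the set $R$ contains $m$ positive sites and no negative site between the first and the last of them.

**Lemma 4** *Let $\theta=(30m^2n)^{-1/(m-1)}$ and $\rho=\theta/(1-\theta)$. A $\rho$-balanced family on $n$ states is not $m$-terminating.*

**Proof.** Take $\nu=\mu$ and $\varepsilon=1/m$. Put $r_s=a_s+b_s$, so that $a_s\le\theta r_s$. For each state $s$ and positive sites $v_1<\dots<v_m$, form the pattern in which $U=\{v_1,\dots,v_m\}$ and $Z$ consists of the other active sites between $v_1$ and $v_m$. A set avoiding these patterns spells an $m$-admissible word.

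Fix $s$, and let $M(u,v)$ be the mass of the active sites strictly between $u$ and $v$. Each round has positive sites of mass $\delta a_s$ and active sites of mass $\delta r_s$. Grouping the sites after any site $u$ into rounds gives
$$\sum_{v>u,\ v\text{ positive}}e^\varepsilon\lambda_v\,e^{-(1-\varepsilon)M(u,v)}\le\frac{e^\varepsilon\delta a_s}{1-e^{-(1-\varepsilon)\delta r_s}}.\tag{2}$$
The same bound holds for the sum over $v<u$.

As $\delta\to0$, the right side tends to $e^\varepsilon a_s/((1-\varepsilon)r_s)$. We have $1/(1-\varepsilon)<e^{1/(m-1)}$. So we can choose $\delta$ such that, for all $s$, the right side is at most
$$\kappa=\theta\,e^{1/m+1/(m-1)}.$$
This number satisfies $e^\varepsilon\kappa^{m-1}=e^2\theta^{m-1}\le1/(4m^2n)$. In particular $\kappa<1$.

The weight of a pattern is
$$\prod_{i\le m} e^\varepsilon\lambda_{v_i}\prod_{i<m}e^{-(1-\varepsilon)M(v_i,v_{i+1})}.$$
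To sum over the patterns with $v\in U$, fix $s$ and the index $i$ with $v_i=v$. Sum over the other $m-1$ sites by (2), starting with the outermost ones. This gives
$$\sum_{E:\,v\in U}w(E)\le nm\,e^\varepsilon\lambda_v\kappa^{m-1}\le\frac{\lambda_v}{4m}.$$
For $v\in Z$, fix $s$ and the index $i$ with $v_i<v<v_{i+1}$. Use $M(v_i,v_{i+1})\ge M(v_i,v)+M(v,v_{i+1})$ and sum over all $m$ sites in the same way. The total is at most $n(m-1)\kappa^m\le1/(4m)$. Thus (1) holds and Lemma 3 applies. ∎

For $\ln n<m<n$, Lemma 4 gives odds of order $m/\ln n$. To replace $\ln n$ by $\ln(en/m)$, we first raise the rates of the pairs on which many states rely for their resets.

**Lemma 5** *Let $\ln n<m<n$ and $\rho=10^{-9}m/\ell$. A $\rho$-balanced family on $n$ states is not $m$-terminating.*

**Proof.** *New rates.* Put
$$\gamma=\frac1{2\ell},\qquad h_j=\sum_{s\in B_j}\frac1{b_s},\qquad \nu_j=\mu_jh_j^\gamma.$$
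Then $\sum_j\mu_jh_j\le n$. Also $n/\rho=10^9\ell e^{\ell-1}\le10^9e^{2\ell}$, so $(n/\rho)^\gamma\le10^{4.5}e\le10^5$. Hölder's inequality gives
$$\sum_{j:\,s\in A_j}\nu_j\le a_s^{1-\gamma}n^\gamma\le\rho\,(n/\rho)^\gamma\,b_s^{1-\gamma}\le10^{-4}\,\frac m\ell\,b_s^{1-\gamma}.\tag{3}$$

Fix $s$. Whenever $s\in B_j$ we have $b_sh_j\ge1$. Sort these indices $j$ into classes $i=1,2,\dots$ according to $2^{i-1}\le(b_sh_j)^\gamma<2^i$. Their total $\mu$-rate is $b_s$, and $\sum_{i\ge1}i2^{-i-1}=1$. So some class $J_s$, of index $i_s$, has $\mu$-rate at least $i_s2^{-i_s-1}b_s$. Consequently
$$\sum_{j\in J_s}\nu_j\ge\frac{i_s}4\,b_s^{1-\gamma},\qquad b_sh_j<4^{\ell i_s}\quad(j\in J_s).\tag{4}$$

*Patterns.* Take $\varepsilon=1/2$. For small $\delta$ there are integers $t_s$ with
$$32\ell\le\delta t_sb_s^{1-\gamma}\le33\ell.$$
For each $s$, cut the sites into consecutive *$s$-blocks* of $t_s$ rounds, and form two kinds of patterns:

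- for each $s$-block, the pattern $(\emptyset,Z)$, where $Z$ consists of the sites of the block with label in $J_s$;
- for each two consecutive $s$-blocks, all patterns $(U,\emptyset)$, where $U$ consists of $m$ positive sites in their union.

Suppose that $R$ avoids them. Any $m$ positive sites of $R$ then have a whole $s$-block between the first and the last, and this block contains a negative site of $R$. So $R$ spells an $m$-admissible word.

*The first inequality in (1).* By (4), a pattern of the first kind has $\lambda(Z)\ge8\ell i_s$. Since $e^4>32$ and $\ell i_s\geq1$, its weight is at most
$$e^{-4\ell i_s}\le\tfrac18\,4^{-\ell i_s}\le\frac1{8b_sh_j}\qquad(j\in J_s).$$
A site with label $j$ belongs to at most one such pattern for each $s\in B_j$, and to none for other states. By the definition of $h_j$, their weights sum to at most $1/8=\varepsilon/4$.

*The second inequality in (1).* By (3), the positive sites of two $s$-blocks have mass at most $0.0066m$. After multiplication by $e^{1/2}$, this is below $0.011m$. A site lies in at most two unions of two consecutive $s$-blocks. Using $k!\ge(k/e)^k$ and $m/(m-1)\le3/2$, we obtain
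$$\sum_{E:\,v\in U}w(E)\le2n\,e^{1/2}\lambda_v\frac{(0.011m)^{m-1}}{(m-1)!}\le4n\lambda_v\,20^{-(m-1)}.$$
Since $n<e^m\le5^{m-1}$ and $m\geq3$, this is at most $\lambda_v/4=\varepsilon\lambda_v/2$. Lemma 3 applies. ∎

### 4.3 BALANCED FAMILIES THAT TERMINATE

We now construct families showing that these bounds cannot be improved in order of magnitude. Unused states can always be added to a family, so it suffices to use at most $n$ states.

**Lemma 6** *Let $n>m$. There is an $m$-terminating, $\rho$-balanced family on $n$ states in each of the following cases:*

*i) $\rho=4m/\ell+1$;*

*ii) $\rho=18\,n^{-1/(m-1)}$, provided $n^{1/(m-1)}\ge8$;*

*iii) $\rho=\theta/(1-\theta)$ with $\theta=(5m\ln n/n)^{1/m}$, provided $\theta<1$.*

**Proof.** In i) and iii) we take $B_j$ to be the complement of $A_j$ among the states used, and all rates equal to 1. We ensure that any $m$ of the sets $A_j$ have a common state. No word of length $m$ is then admissible.

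i) If $n<4m$, use $m+1$ states and let the $B_j$ be the singletons. Then $a_s/b_s=m\le4m/\ell$.

Otherwise let $d=\lfloor\log_4(n/m)\rfloor\ge1$ and $G=\lfloor m/(d+1)\rfloor+1\le m$. Take $G$ disjoint groups of $2d$ indices. A state is a $d$-element subset of one group, and it belongs to $B_j$ iff it contains $j$. There are at most $m4^d\le n$ states.

Given $m$ indices, some group contains at most $d$ of them, so some state avoids them all. Finally, $\ell<1+(d+1)\ln4\le2(d+1)$, whence
$$a_s/b_s=2G-1\le\frac{2m}{d+1}+1\le\frac{4m}\ell+1.$$

ii) Let $q=\lfloor n^{1/(m-1)}/4\rfloor$. Then $q\ge2$ and $q\ge n^{1/(m-1)}/6$. Take a set $I$ of size $(m-1)q$. There are two kinds of states: the subsets $T\subseteq I$ of size $m-1$, and the elements of $D=I\times\{1,\dots,q\}$. Their number is at most
$$(eq)^{m-1}+(m-1)q^2\le(4q)^{m-1}\le n.$$
For each $(i,r)\in D$, take an *ordinary* pair with rate 1:
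$$A_{i,r}=\{T:i\in T\}\cup\{(i,r)\},\qquad B_{i,r}=\{T:i\notin T\}.$$
Add a *special* pair with rate $q$, in which $A_*$ consists of all the states $T$ and $B_*=D$.

A state of $D$ has $a_s/b_s=1/q$. A state $T$ has
$$\frac{a_s}{b_s}=\frac{mq}{(m-1)(q-1)q}\le\frac3q\le18\,n^{-1/(m-1)}.$$
So the family is balanced as required.

Suppose that the special pair occurs in a word at position $m$ or later. Some $T$ contains the first indices of all the ordinary pairs among the preceding $m-1$ letters. Its counter rises $m$ times in a row. Thus an infinite admissible word would eventually use only ordinary pairs. But each of these raises a counter in $D$, and none resets one. Hence the family is $m$-terminating.

iii) Take $K=n^2$ indices and put $u=\lfloor\theta K\rfloor$. Each of the $n$ states independently chooses a uniformly random set of $u$ indices, and belongs to $A_j$ for those indices $j$. Then $a_s/(a_s+b_s)\le\theta$.

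Put $\theta_0=(4m\ln n/n)^{1/m}$. We have
$$\theta-\theta_0=\theta\big(1-(4/5)^{1/m}\big)\ge\frac{\theta}{5m}\ge\frac{\theta^m}{5m}=\frac{\ln n}n\ge\frac{m+1}K.$$
So a given state chooses $m$ given distinct indices with probability at least $((u-m)/K)^m\ge\theta_0^m$. The probability that some $m$ of the sets $A_j$ have no common state is at most $K^me^{-n\theta_0^m}=n^{-2m}<1$. ∎

### 4.4 MODELS COMPATIBLE WITH ACYCLIC PREFERENCES

For $n>m\ge3$, define
$$\Phi(n,m)=\begin{cases}n^{-1/(m-1)}&\text{if }m\le\ln n,\\[2pt] \dfrac{m}{\ln(en/m)}&\text{if }\ln n<m<n.\end{cases}$$

**Theorem 1** *Let $m\ge3$. Consider a qualitative model on $n$ states that is $m$-acyclic or, more generally, has depth at least $m$.*

*i) If $n\le m$, then for every $\rho>0$ some probability supports the model at odds $\rho$.*

*ii) If $n>m$, some probability supports the model at odds $10^{-9}\,\Phi(n,m)$.*

*Conversely, for all $n>m$ there is an $m$-acyclic model on $n$ states that no probability supports at odds $72\,\Phi(n,m)$. It can be chosen complete, satisfying S3, and without null states.*

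**Proof.** The family $W$ is $m$-terminating, by Proposition 1 i) or by the definition of depth. Item i) follows from Lemmas 1 and 2.

For $m>\ln n$, item ii) follows from Lemmas 1 and 5. For $m\le\ln n$, Lemmas 1 and 4 give odds at least
$$(30m^2n)^{-1/(m-1)}\ge n^{-1/(m-1)}/17.$$

For the converse, by Proposition 2 and Lemma 1 it suffices to find an $m$-terminating family that is $72\Phi$-balanced. There are three cases.

- If $m>\ln n$, then $\ell<\ln n<m$. Lemma 6 i) gives $\rho\le5m/\ell=5\Phi$.
- If $m\le\ln n$ and $n^{1/(m-1)}\ge8$, Lemma 6 ii) gives $\rho=18\Phi$.
- If $m\le\ln n$ and $n^{1/(m-1)}<8$, then $\ell\ge m-\ln m\ge m/2$. Lemma 6 i) gives $\rho\le9\le72\Phi$. ∎

Under the original axioms the depth is infinite, so item i) applies whatever the number of states. This yields the veto hierarchy of Blau and Deb, and a classical intersection argument then gives the theorem of Fargier and Perny.

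**Corollary 1** *If a qualitative model has depth at least $\max(n,3)$, its states can be listed so that, for every $(A,B)\in W$, the first state of $A\cup B$ lies in $A$. In particular there is a vetoer. Under the original axioms, the set $O$ of vetoers is the unique predominant event.*

**Proof.** Take $p$ supporting the model at odds $n$, and list the states by decreasing probability. If the first state of $A\cup B$ were in $B$, we would have $p(A)\le np(B)$, which is excluded.

Assume the original axioms, and let $\mathcal B=\{B:(S\setminus B,B)\in W\}$. This collection contains $\emptyset$. Given $B,B'\in\mathcal B$, let $(f,g,h)$ equal $(1,2,3)$ on $B\cap B'$, $(1,3,2)$ on $B\setminus B'$, $(2,1,3)$ on $B'\setminus B$, and $(3,2,1)$ elsewhere. Then $f\succ g\succ h$, so $B\cup B'\in\mathcal B$.

By monotonicity, every non-vetoer belongs to a member of $\mathcal B$. Hence $S\setminus O\in\mathcal B$, and monotonicity makes $O$ decisive. Every decisive event contains all the vetoers, which gives uniqueness. ∎

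Let $\rho(n,m)$ be the supremum of the odds at which every $m$-acyclic model on $n$ states is supported. Theorem 1 determines it up to a constant factor. The same lemmas give an asymptotic equality.

**Theorem 2** *If $n\to\infty$ and $m=m(n)\ge3$ satisfies $\ln m=o(\ln n)$, then*
$$\ln\Big(1+\frac1{\rho(n,m)}\Big)=(1+o(1))\,\frac{\ln n}{m-1}.$$

**Proof.** By Lemmas 1 and 4, the left side is at most $(\ln n+\ln(30m^2))/(m-1)$.

For the reverse inequality, use Proposition 2 and Lemma 1, with $n$ large. If $m\le\sqrt{\ln n}$, Lemma 6 ii) gives the lower bound $\ln n/(m-1)-\ln18$. Otherwise Lemma 6 iii) gives $(\ln n-\ln(5m\ln n))/m$. In its range, each bound is $(1-o(1))\ln n/(m-1)$. ∎

The odds have a direct meaning in terms of commensurability. Say that a model is *consistent with expected utility on $k$ levels* if there are a probability $p$ and a strictly increasing utility $u$ on $\{1,\dots,k\}\subseteq Y$ such that
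$$f\succ g\implies\sum_sp(s)u(f(s))>\sum_sp(s)u(g(s))\qquad\big(f,g\in\{1,\dots,k\}^S\big).$$
For $k=2$ this says that $A\succ_LB$ implies $p(A)>p(B)$.

**Corollary 2** *Fix $k\ge2$. The least $m\ge\max(3,k)$ such that every $m$-acyclic model on $n$ states is consistent with expected utility on $k$ levels is*
$$\frac{\ln n}{\ln(k/(k-1))}+O_k(\ln\ln n).$$
*In particular, the least $m$ for which $m$-acyclicity forces $\succ_L$ to agree with a probability is $\log_2n+O(\ln\ln n)$.*

**Proof.** We first show that consistency on $k$ levels is equivalent to support at odds $k-1$. Given such support, take $u(i)=i$ and argue as in Example 1.

Conversely, let $\Delta=u(i+1)-u(i)$ be the smallest gap of $u$, so that $u(k)-u(1)\ge(k-1)\Delta$. For $(A,B)\in W$, let $(f,g)$ equal $(i+1,i)$ on $A$, $(1,k)$ on $B$, and $(1,1)$ elsewhere. Consistency gives $\Delta p(A)>(k-1)\Delta p(B)$.

Put $c=\ln(k/(k-1))$. By Lemma 4, support at odds $k-1$ is guaranteed when $30m^2n\le e^{c(m-1)}$. By Lemma 6 iii), it can fail when $5m\ln n\le ne^{-cm}$. For large $n$, the first condition holds at $m=\lceil(\ln n+3\ln\ln n)/c\rceil$. The second holds for all $m\le(\ln n-3\ln\ln n)/c$. ∎

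## 5 CONCLUSIONS

The veto in the theorem of Fargier and Perny is the limit of a graded constraint. Among $m$-acyclic models, a vetoer is guaranteed exactly when $m\ge n$. When $m$ is a fixed fraction of $n$, Theorem 1 still gives odds of order $m$. In that range, the condition that suffices for acyclicity in Example 1 is also necessary up to a constant factor in the odds. About $\log_2n$ consequences already force an agreeing probability, although no transitivity or cancellation axiom has been imposed on likelihood.

States where two acts are tied have a real effect on the answer. Suppose that every pair of a $\rho$-balanced family partitions $S$, and put $\theta=\rho/(1+\rho)$. Draw $m$ pairs independently in proportion to their rates. If $n\theta^m<1$, some outcome resets every state, and repeating it gives an admissible word. This is the familiar rounding of a fractional cover (compare Lovász (1975)), and it leads to odds of order at least $n^{-1/m}$. Lemma 6 ii) shows that ties lower the guarantee to $n^{-1/(m-1)}$.

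Some limits should be kept in mind. Axiom AC takes dominance steps into account. Under S3 it follows from plain acyclicity if no state is null. With null states and plain acyclicity, Proposition 1 iii) gives our guarantees only with $\lfloor m/2\rfloor$ in place of $m$, for $m\ge6$. The supporting probability respects every strict preference but need not reproduce indifference or incomparability. Finally, the constants in Theorem 1 have not been optimized, and the case of two consequences is not treated.
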